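# Quasi-convex optimisation via Extremum Seeking at arbitrary gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical extremum seeking scheme with a high-pass filter is known to minimise strictly quasi-convex costs if its gain is small and its filter is accurately initialised. We remove the restriction on the gain. For globally Lipschitz scalar costs, the minimiser is globally practically stable for every gain and every filter initialisation, with an explicit error proportional to the dither amplitude. For continuously differentiable scalar costs of any growth, one bound on the dither amplitude gives semi-global convergence for all gains at once. Semi-global convergence at every gain is also proved in several variables, despite saddle points. The scalar analysis rests on an exact dissipation identity for the non-averaged system.

## 1 Introduction

Extremum Seeking (ES) minimises an unknown cost from measurements of its value. Its modern stability theory began with the local result of [3] and the semi-global one of [4]. A periodic *dither* of amplitude $\delta$ is added to the current guess. The measured cost passes through a High-Pass Filter (HPF), is multiplied by the dither, and is integrated with gain $\gamma$.

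Mimmo, Marconi and Notarstefano [1] proved that this scheme handles scalar strictly quasi-convex costs when $\gamma$ is below a threshold that does not depend on the magnitude of the cost. In [2] they allowed shallow local minima and, for globally Lipschitz costs, arbitrary initial guesses. These are the closest earlier results. Both need a small gain and an accurately initialised filter.

A small gain, or equivalently a fast dither, is the usual price of averaging. The time-delay approach [5, 6] and higher-order averaging [7] quantify this requirement. The global Lie-bracket results of [8] and the nonsmooth multivariable results of [9] also go through an average system. Karafyllis and Krstic [10] avoid the averaging theorem for the unfiltered scalar scheme. They show that its bounded solutions become periodic, but their estimates of the distance to the minimiser restrict the gain.

Against this background, the present paper makes three contributions, none of which modifies the algorithm.

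First, for globally Lipschitz strictly quasi-convex costs, we prove convergence to an explicit neighbourhood of the minimiser for **all** $\gamma,\delta>0$ and **all** initial states. Second, for the smooth costs of [1], the gain threshold is **infinite** once $\delta$ is small, and the error is at most $(1+o(1))\delta$ uniformly in $\gamma$. Third, every gain is admissible in **any dimension**.

Some of the tools have precedents. The dissipation identity treats the guess as an exponentially weighted barycentre of the probed points, as in Pait's method [11], although here the weights are signed. Pairing instants at which the dither takes opposite values recalls [12]. Following the flow of the oscillatory field is customary in large-amplitude averaging, see [13]. One step of the multivariable proof adapts the positivity argument behind Zames–Falb multipliers [14, 15].

Section 2 formulates the problem and states two lemmas. Section 3 contains the main results, Section 4 examines their limits on examples, and Section 5 concludes. The proofs are in the appendices.

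## 2 Problem Formulation

Consider an unknown cost $h:\mathbb R\to\mathbb R$ with the following property.

**Assumption 1.** The function $h$ is locally Lipschitz, strictly decreasing on $(-\infty,x^\star]$ and strictly increasing on $[x^\star,\infty)$.

**Remark 1.** This class contains the smooth strictly quasi-convex costs of [1]. It allows corners, and it allows *saddle points* in the sense of [1], that is, zeros of $h'$ other than $x^\star$.

The HPF-ES scheme of [1, 4] is

$$
\dot x=-\gamma\,\big(h(x+\delta u)-\bar y\big)\,u,\qquad \dot{\bar y}=\gamma\,\big(h(x+\delta u)-\bar y\big), \tag{1}
$$

with $u(t)=\sin(2\pi t)$ and initial state $(x_0,\bar y_0)$. The problem is to ensure, for a *given* $\gamma>0$ and any $\epsilon>0$, that the trajectories are bounded and $\limsup_{t\to\infty}|x(t)-x^\star|\le\epsilon$.

A loop with adaptation gain $k$, filter pole $\omega_h$ and dither frequency $\omega$ reduces to (1) with $\gamma=2\pi\omega_h/\omega$ and cost $kh/\omega_h$. Using the same $\gamma$ in both equations is therefore no restriction.

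Throughout, we write

$$
s:=x+\delta u,\qquad w:=h(s)-\bar y,\qquad \rho:=h(x)-\bar y,\qquad \rho_0:=\rho(0).
$$

Thus $\dot{\bar y}=\gamma w$ and $\dot x=-u\dot{\bar y}$. With a Lipschitz constant $L>0$ we associate

$$
\kappa:=\gamma L/\pi,\qquad \lambda:=\gamma e^{-\kappa},\qquad B:=e^{2\kappa}L(1+L).
$$

The first lemma shows that the filter tracks the cost at every gain. It needs no convexity.

**Lemma 1.** *Let $h$ be globally $L$-Lipschitz. For all $\gamma,\delta>0$, every solution of (1) satisfies*

$$
|\rho(t)|\le e^{\kappa-\lambda t}|\rho_0|+B\delta\qquad\forall\,t\ge0. \tag{2}
$$

We call *excursion* any compact time interval on which $|x-x^\star|\ge\delta$. The second lemma shows that the largest error of an excursion occurs within its first dither period.

**Lemma 2.** *Let Assumption 1 hold, let $\gamma,\delta>0$, and let $[t_0,t_1]$ be an excursion.*

*a) If $\rho(t_0)\le0$, then $h(x(t))\le\bar y(t_0)$ on $[t_0,t_1]$.*

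*b) The maximum of $|x-x^\star|$ on $[t_0,t_1]$ is attained no later than $t_0+1$, and is at most*

$$
|x(t_0)-x^\star|+\frac\gamma\pi\max_{[t_0,t_1]}\min\{|\rho|,|w|\}.
$$

### 2.1 Comments on averaging-based analyses

Let $L_r$ be a Lipschitz constant of $h$ on $[x^\star-r,x^\star+r]$, and let $r-d-2\delta>0$ with $d>0$. Theorem 1 of [1] provides a threshold $\gamma^\star(L_r,\delta,d)$ and a radius $r_0\le r-d-2\delta$. It assumes that $\gamma<\gamma^\star$, that $|x_0-x^\star|\le r_0$, and that $\bar y_0$ is within $\gamma^\star$ of the mean of $h(x_0+\delta u)$. It concludes that the state is eventually within $d$ of the attractor of the average system. For the optimisation error this gives

$$
|x(t)-x^\star|\le\delta+d\qquad\forall\,t\ge\bar t/\gamma. \tag{3}
$$

For large $\gamma$ the filter is faster than the dither, and the average system no longer approximates (1). We therefore estimate the optimisation error directly.

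## 3 The HPF-ES Algorithm at Arbitrary Gain

**Theorem 1.** *Let Assumption 1 hold and let $h$ be globally $L$-Lipschitz. For all $\gamma,\delta>0$ and all $(x_0,\bar y_0)\in\mathbb R^2$, the following hold.*

*a) The trajectory of (1) is bounded and, for all $t\ge0$,*

$$
|x(t)-x^\star|\le R:=\max\{|x_0-x^\star|,\delta\}+\frac\gamma\pi\big(e^\kappa|\rho_0|+B\delta\big).
$$

*b) There are arbitrarily large times at which $|x-x^\star|\le\delta$, and*

$$
\limsup_{t\to\infty}|x(t)-x^\star|\le\Big(1+\frac{\gamma B}{\pi}\Big)\delta.
$$

*If $L<1$, the left-hand side is also at most $\delta(1+L)/(1-L)$.*

*c) One has $|x(t)-x^\star|\le(1+2\gamma B/\pi)\delta$ for all $t\ge\bar t/\gamma$, where*

$$
\bar t=C\,\delta\,\big(|x_0-x^\star|+|\rho_0|+\delta\big)/m^2 .
$$

*Here $C$ depends only on $L$ and on an upper bound for $\gamma$. The number $m>0$ is the minimum of $|h(a)-h(b)|$ over pairs with $|a-b|=\delta$ that lie on one side of $x^\star$ and within $R+\delta$ of it.*

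No parameter has to be small. As in [1], the estimates are unchanged when a constant is added to both $h$ and $\bar y_0$. Localising the theorem gives (3) under an explicit condition.

**Corollary 1.** *Let Assumption 1 hold, let $r-d-2\delta>0$, and let $|x_0-x^\star|\le r-d-2\delta$. Take $L=L_r$. If $\gamma(e^\kappa|\rho_0|+2B\delta)\le\pi d$, then the conclusions of Theorem 1 and estimate (3) hold.*

Local minima can also be tolerated at every gain.

**Corollary 2.** *In Theorem 1, suppose that $|h(a)-h(b)|\ge\mu\delta>0$ whenever $a,b$ lie on one side of $x^\star$ and $|a-b|=\delta$. There exist $c,C>0$, depending only on $L$, $\mu$ and an upper bound for $\gamma$, with the following property. If (1) is run on a locally Lipschitz cost $\tilde h$ with $|\tilde h-h|\le c\delta$, then all trajectories are bounded and $\limsup_{t\to\infty}|x(t)-x^\star|\le C\delta$.*

In [2] it is assumed that $|h(a)-h(b)|\ge\alpha(|a-b|)$ on each side of $x^\star$, with $\alpha\in\mathcal K_\infty$. Then $\mu=\alpha(1)/2$ works for all $\delta\ge1$, so a large enough dither overcomes any bounded perturbation. The constant $c$ is conservative, and we do not claim to improve the amplitude condition that [2] obtains for small gains.

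We now return to smooth costs of arbitrary growth.

**Theorem 2.** *Let $h\in C^1$ be radially unbounded and satisfy Assumption 1. For every $Z>h(x^\star)$ there exists $\delta^\star>0$ with the following property. For all $\delta\in(0,\delta^\star]$, **all** $\gamma\in(0,\infty)$, and all initial states with $h(x_0)\le\bar y_0\le Z$, the trajectory of (1) is bounded, $h(x(t))\le Z$ for all $t\ge0$, and*

$$
\limsup_{t\to\infty}|x(t)-x^\star|\le\frac{1+\ell_\delta}{1-\ell_\delta}\,\delta,\qquad \ell_\delta:=\max_{|\xi-x^\star|\le5\delta}|h'(\xi)|\le\frac12 .
$$

Neither $\delta^\star$ nor the error bound depends on $\gamma$, and $\ell_\delta\to0$ as $\delta\to0$. Since $u(0)=0$, the choice $\bar y_0=h(x_0)$ simply loads the filter with the first measurement.

Finally, consider (1) with $x\in\mathbb R^n$. The dither is now any $C^1$, 1-periodic, zero-mean function $u:\mathbb R\to\mathbb R^n$ with $|u|\le1$ whose values span $\mathbb R^n$. No orthogonality or non-resonance is required.

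**Assumption 2.** The function $h\in C^1(\mathbb R^n)$ is radially unbounded, has a unique global minimiser $x^\star$, and is not constant on any nonempty open set. On $\mathbb R^n\setminus\{x^\star\}$ there is a continuous unit vector field $\nu$ such that $\nabla h=|\nabla h|\,\nu$.

For $n=1$ this is the class of Theorem 2. In general it contains every radially unbounded $C^1$ function $f$ with a single critical point. It also contains $\phi\circ f$ for every strictly increasing $\phi\in C^1$ with $\phi(+\infty)=+\infty$. Whole level sets may thus consist of saddle points.

**Theorem 3.** *Let Assumption 2 hold. For all $\gamma>0$, $Z>h(x^\star)$ and $\epsilon>0$ there exists $\delta^\star>0$ with the following property. For all $\delta\in(0,\delta^\star]$ and all initial states with $h(x_0+\delta u(0))\le\bar y_0\le Z$, the trajectory of (1) is bounded and $\limsup_{t\to\infty}|x(t)-x^\star|\le\epsilon$.*

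## 4 Examples

**Size of the bounds.** For any 1-Lipschitz cost satisfying Assumption 1, Theorem 1 bounds the asymptotic error by $1.07\delta$ at $\gamma=0.1$ and by $2.21\delta$ at $\gamma=1$. For $L=1/2$, the bound $3\delta$ holds at every gain.

**Theorem 1 needs a growth condition.** Take $h(x)=x^2$, any $\gamma,\delta>0$, $\bar y_0=0$, and $x_0=-X_0$ with $X_0\ge8\delta$. Put $X=-x$ and $Q=X^2/2-\bar y$, so that $\dot X=\gamma uw$ and $\dot Q=\gamma(Xu-1)w$.

On $[0,1/4]$, while $Q\ge0$, both $X$ and $\bar y$ increase and $X^2/4\le w\le X^2$. Since $u\ge4t$, the inequality $Xu<1$ holds only on an initial interval of length at most $1/(4X_0)$. There $\dot X\le\gamma X$, so $Q$ loses at most $\gamma e^{\gamma/2}X_0/4$. For large $X_0$, therefore, $Q$ stays positive and $\dot X\ge\gamma uX^2/4$. If also $X_0>8\pi/\gamma$, the solution escapes before $t=1/4$.

**The leading term $\delta$ is optimal.** Fix $\gamma,\delta,L$ and $\theta\in(0,1)$. Suppose that, for all large $j$, the cost $\max\{Lx,-x/j\}$ has a trajectory with $\limsup|x|<\theta\delta$. Shift these trajectories by large integer times and extract a limit. This gives a trajectory for the cost $\max\{Lx,0\}$ with $|x|\le\theta\delta$ and $0\le\bar y\le2L\delta$.

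Along it $(s-\bar y/L)w\ge w^2/L$, so identity (4) below, with $g(\eta)=\eta/L$, gives $w\in L^2(0,\infty)$. On the other hand, $h(x+\delta u)-h(x-\delta u)\ge L(1-\theta)\delta/2$ whenever $u\ge(1+\theta)/2$. The argument for (7) then bounds $\int_k^{k+1}|w|$ away from zero, a contradiction. Hence at no gain can the factor multiplying $\delta$ in Theorem 1b be taken below 1. The factors obtained there tend to 1 as $\gamma\to0$ or $L\to0$.

## 5 Conclusions

The high-pass-filtered ES scheme does not need a small gain. On scalar Lipschitz strictly quasi-convex costs it converges practically for every tuning and from every state. On smooth scalar costs its semi-global tuning and its accuracy are uniform in the gain. In several variables every gain is admissible, although our $\delta^\star$ may then depend on $\gamma$. We have not determined whether this dependence, or the exponential factor in $B$, is necessary.

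In the appendices we normalise $x^\star=0$ and $h(x^\star)=0$.

## Appendix A. Proof of Lemma 1

Mollification preserves $L$, and solutions depend continuously on the vector field. We may therefore assume that $h$ is smooth.

Let $\Phi(\theta;x,\bar y)$ solve $\partial_\theta\Phi=\bar y-h(\Phi)$ with $\Phi(0)=x$. The variational equations give

$$
J(\theta):=\partial_x\Phi=e^{-\int_0^\theta h'(\Phi)},\qquad K(\theta):=\partial_{\bar y}\Phi=\int_0^\theta\frac{J(\theta)}{J(\theta')}\,d\theta',\qquad \partial_\theta\Phi=-\rho J .
$$

Put $\theta_-(t)=-\gamma\int_0^tu$ and $\theta_+=\theta_-+\gamma/\pi$, so that $\theta_-\le0\le\theta_+$. Subscripts $\pm$ denote evaluation at $(\theta_\pm(t);x(t),\bar y(t))$. Along (1),

$$
\dot\Phi_\pm=-\gamma u(w-\rho)J_\pm+\gamma wK_\pm .
$$

Define $I=\int_{\theta_-}^{\theta_+}J\,d\theta$, $P=K_+-K_-$, and $A=\Phi_--\Phi_+=\rho I$. Then

$$
\dot A=-\gamma\frac PI\,A-\gamma(w-\rho)\big(P+u(J_--J_+)\big).
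$$

Because $|h'|\le L$, both $I$ and $P$ lie between the two numbers $\int_0^{\theta_+}e^{\pm L\tau}d\tau+\int_0^{|\theta_-|}e^{\pm L\tau}d\tau$. Hence both lie in $[a,e^\kappa a]$, where $a=\int_0^{\gamma/\pi}e^{-L\tau}d\tau$. Moreover $|J_--J_+|\le LI$ and $|w-\rho|\le L\delta$. Almost everywhere, therefore,

$$
\tfrac{d}{dt}|A|\le-\lambda|A|+\gamma L(1+L)e^\kappa a\,\delta .
$$

Integrating and using $a|\rho|\le|A|\le e^\kappa a|\rho|$ gives (2). ∎

## Appendix B. Proof of Lemma 2

Reflecting $x$ and shifting time by $1/2$ preserves the form of (1). We may thus assume $x\ge\delta$ on the excursion.

**The dissipation identity.** Let $\mathcal I=[\min x-\delta,\max x+\delta]\subset[0,\infty)$, with the extrema taken over the excursion. Let $\Lambda$ be a Lipschitz constant of $h$ on $\mathcal I$. Extend $h|_{\mathcal I}$ with slope $\Lambda$ to an increasing bijection $f$ of $\mathbb R$, and put $g=f^{-1}$. Since $w=f(s)-f(g(\bar y))$, we have $(s-g(\bar y))w\ge w^2/\Lambda$.

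Fix times $a\le b$ in the excursion and a constant $c$. Put $W(\eta)=e^{-(\eta-\bar y(a))/\delta}$. From $\dot x=-u\dot{\bar y}$ we obtain

$$
\delta\,\tfrac{d}{dt}\big[W(\bar y)(x-c)\big]=-W(\bar y)(s-c)\,\dot{\bar y}.
$$

Split $s-c=(s-g(\bar y))+(g(\bar y)-c)$ and integrate:

$$
\begin{aligned}
\delta\Big[W(\bar y)(x-c)\Big]_a^b+\int_{\bar y(a)}^{\bar y(b)}W(\eta)(g(\eta)-c)\,d\eta
&=-\gamma\int_a^bW(\bar y)(s-g(\bar y))\,w\,dt\\
&\le-\frac\gamma\Lambda\int_a^bW(\bar y)\,w^2dt .
\end{aligned} \tag{4}
$$

Now choose $c=g(\bar y(a))$. Since $g$ is increasing, the integral in $\eta$ is nonnegative in either orientation. Hence

$$
x(b)-c\le e^{(\bar y(b)-\bar y(a))/\delta}\,(x(a)-c).
$$

The number $x(a)-c$ has the sign of $\rho(a)$. If $\rho(a)\le0$, it follows that $x(b)\le c$, which proves a). Subtracting $x(a)-c$ from both sides also shows that

$$
x(b)>x(a)\quad\Longrightarrow\quad\rho(a)\,\big(\bar y(b)-\bar y(a)\big)>0. \tag{5}
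$$

**Proof of b).** Let $t_*$ be the first zero of $\rho$ in the excursion, or $t_1$ if there is none. By (5), $x\le x(t_*)$ on $[t_*,t_1]$. We may assume $t_*>t_0$. On $[t_0,t_*)$, the function $\rho$ has a constant sign $\varsigma\in\{\pm1\}$.

Monotonicity of $h$ gives $u(w-\rho)\ge0$, so $\dot x\le-\gamma u\rho$. Up to time $t_*$, therefore, $x$ is nonincreasing on the half-periods where $\varsigma u\ge0$. Call these half-periods *descending*.

Let $[k-\frac12,k]\subset[t_0,t_*)$ be descending. For $0\le\theta\le\min\{\frac12,t_*-k\}$, put $D(\theta)=x(k+\theta)-x(k-\theta)$. Since $u(k+\theta)=-u(k-\theta)$,

$$
D'(\theta)\le\gamma|u(k-\theta)|\;\varsigma\,\big(\rho(k+\theta)-\rho(k-\theta)\big).
$$

Where $D>0$, (5) gives $\varsigma(\bar y(k+\theta)-\bar y(k-\theta))>0$, and hence $D'\le\gamma\Lambda D$. As $D(0)=0$, we conclude that $D\le0$. So $x\le x(k-\frac12)$ throughout $[k-\frac12,\min\{k+\frac12,t_*\}]$.

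Let $k_0\in[t_0,t_0+1)$ be the first starting time of a descending half-period. By induction, the maximum of $x$ is attained in $[t_0,\min\{k_0,t_*\}]$. In that interval $x$ can increase during only one half-period, where $\dot x\le\gamma|u|\min\{|\rho|,|w|\}$. The integral of $|u|$ over a half-period is $1/\pi$. ∎

## Appendix C. Proofs of Theorem 1 and its corollaries

Solutions exist for all times because the vector field is globally Lipschitz. Below, $C$ denotes constants that depend only on $L$ and on an upper bound for $\gamma$.

**Boundedness.** If $|x(t)|>\delta$, apply Lemma 2b to the longest excursion in $[a,t]$ that ends at $t$. For all $a\le t$, this gives

$$
|x(t)|\le\max\{|x(a)|,\delta\}+\frac\gamma\pi\max_{[a,t]}\min\{|\rho|,|w|\}. \tag{6}
$$

Together with (2), this proves a).

**Excitation.** Suppose $x\ge\delta$ on $[k,k+1]$, with $k$ an integer, and put $N=\int_k^{k+1}|w|$. For $t\in[k+\frac1{12},k+\frac5{12}]$ we have $u(t)=-u(t+\frac12)\ge\frac12$. Both $x$ and $\bar y$ vary by at most $\gamma N$ during the period, so

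$$
w(t)-w(t+\tfrac12)\ge m-\gamma(1+L)N .
$$

Integrating over these $t$ gives $3N\ge m-\gamma(1+L)N$. Therefore

$$
\int_k^{k+1}w^2\ge N^2\ge\frac{m^2}{(3+\gamma(1+L))^2}. \tag{7}
$$

**Descent.** By (2), $|\rho|\le2B\delta$ after a time $t_1\le C|\rho_0|/(\gamma\delta)$. Consider an interval $[a,b]$ with $a\ge t_1$ on which $x\ge\max\{\delta,x(a)-\delta\}$. By (6), $|x-x(a)|\le C\delta$ on it, and hence $|\bar y-\bar y(a)|\le C\delta$.

Apply (4) to the excursion $[a,b]$, with $\Lambda=L$ and $c=x(a)$. The weight $W$ lies between $1/C$ and $C$. Also, $g(\bar y)$ is within $2B\delta/L$ of $\mathcal I$, so $|g(\bar y)-c|\le C\delta$. It follows that $\gamma\int_a^bw^2\le C\delta^2$.

The interval contains at least $b-a-2$ complete periods. By (7) and $m\le L\delta$,

$$
b-a\le C\delta^2/(\gamma m^2). \tag{8}
$$

The case $x\le-\delta$ is symmetric. Thus, from any time after $t_1$, $|x|$ either falls by $\delta$ or enters $[0,\delta]$ within the time (8). At most $R/\delta$ such steps are needed to reach $|x|\le\delta$.

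This proves the recurrence in b). Applying (6) from the first such time proves c), since $R\le C(|x_0|+|\rho_0|+\delta)$. Applying (6) from arbitrarily late such times, with $\limsup|\rho|\le B\delta$, proves the first bound in b).

If $L<1$, then $\frac d{dt}|w|\le-\gamma(1-L)|w|+2\pi L\delta$ almost everywhere. Hence $\limsup\gamma|w|\le2\pi L\delta/(1-L)$, and (6) gives the second bound. ∎

**Proof of Corollary 1.** Extend $h|_{[-r,r]}$ with slopes $\pm L_r$ and apply Theorem 1. The hypotheses give $R+\delta\le r$, so $s$ never leaves $[-r,r]$. Finally, $2\gamma B\delta/\pi\le d$, so c) gives (3). ∎

**Proof of Corollary 2.** Constants may now depend on $\mu$ as well. For the unperturbed system, Theorem 1a gives $|x(t)|\le|x_0|+C_0(|\rho_0|+\delta)$. Put $V=|x|+(2C_0+2)|\rho|$. We claim that, for some positive integer $T\le C/\gamma$, every unperturbed solution satisfies

$$
V(T)\le\max\{V(0)-2\delta,\;C\delta\}.
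$$

For $\gamma T$ large, (2) gives $|\rho(T)|\le|\rho_0|/2+B\delta$, and so $V(T)\le V(0)-|\rho_0|+C_1\delta$. This settles the case $|\rho_0|\ge(C_1+2)\delta$.

Otherwise $t_1\le C/\gamma$ and $|x(t_1)|\le|x_0|+C\delta$. By (6), (8) and $m\ge\mu\delta$, for every positive integer $j$ and all $t\ge t_1+jC/\gamma$,

$$
V(t)\le\max\{|x_0|-j\delta,0\}+C\delta .
$$

A fixed large $j$ proves the claim.

The unperturbed field is $C\gamma$-Lipschitz, and the perturbation has size at most $2\gamma c\delta$. By Gronwall's inequality, for small $c$ the perturbation changes $V$, still defined with $h$, by at most $\delta$ over a time $T$. So perturbed solutions satisfy $V((i+1)T)\le\max\{V(iT)-\delta,C\delta\}$ for all $i$. Theorem 1a, (2) and the same Gronwall estimate control the intermediate times. ∎

## Appendix D. Proof of Theorem 2

Choose $Y_0\in(0,Z]$ such that $|h'|\le\frac12$ on $\{h\le2Y_0\}$. Choose $a>0$ such that $h\le Y_0/2$ on $[-a,a]$. Let $L$ be a Lipschitz constant of $h$ on the closed 1-neighbourhood of $\{h\le Z\}$, and set

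$$
\delta^\star=\min\{1,\;Y_0/L,\;a/(L+9)\}.
$$

Since $h\ge0$ and $\bar y_0\ge0$, we always have $\bar y\ge0$. For $Y\in[Y_0,Z]$, call a time *$Y$-admissible* if at that time $\bar y\le Y$ and either $\rho\le0$ or $|x|\le\delta$. Time $0$ is $Z$-admissible.

**Step 1.** *On an excursion $[t',t'']$ with $t'$ $Y$-admissible, $h(x)\le Y$ and $\bar y\le Y+L\delta$. If $t''>t'$ and $|x(t'')|=\delta$, then $\bar y(t'')<Y$.*

If $\rho(t')\le0$, Lemma 2a gives $h(x)\le Y$. Otherwise $|x(t')|=\delta$ and $0\le\bar y(t')\le\delta/2$, so $|w(t')|\le\delta$. While $|s|\le a$,

$$
\tfrac d{dt}|w|\le-\tfrac\gamma2|w|+\tfrac\delta2|\dot u| .
$$

The integral of $|\dot u|$ over a period is 4, so $\gamma\int|w|\le6\delta$ over the first unit of time. During that time $|x|\le7\delta$ and $|s|\le8\delta<a$. By Lemma 2b, $|x|\le7\delta$ on the whole excursion, and again $h(x)\le Y$. In both cases $h(s)\le Y+L\delta$, and therefore $\bar y\le Y+L\delta$.

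Suppose now that $t''>t'$, $|x(t'')|=\delta$ and $\bar y(t'')\ge Y$. Then $w(t'')<0$. Since $\bar y(t')\le Y$, the function $w$ has a last zero $\tau\in[t',t'')$. At that time $h(s)=\bar y>Y$, so $|x(\tau)|>a-\delta$. On $[\tau,t'']$ we have $|\dot x|\le-\dot{\bar y}$. Hence

$$
\bar y(t'')<Y+L\delta-(a-2\delta)\le Y,
$$

a contradiction.

**Step 2.** *After a $Y$-admissible time $t_0$, we have $h(x)\le Y$ and $\bar y\le Y+L\delta$. Moreover, $\bar y\le Y$ whenever $|x|\le\delta$.*

If $|x|\le\delta$ and $\bar y\ge Y$, then $\dot{\bar y}<0$. Such times therefore cannot accumulate at $t_0$ from the right. If there is one after $t_0$, there is a first one, $t''$. Just before it $\bar y>Y$, and hence $|x|>\delta$. So $t''$ ends an excursion that starts at a $Y$-admissible time, contradicting Step 1. The other two bounds now follow from Step 1.

Taking $Y=Z$ shows that the solution is global and bounded, with $h(x)\le Z$.

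**Step 3.** *Some time is $Y_0$-admissible.*

Modify $h$ outside a compact interval containing $0$ and the range of $s$, so that Theorem 1 applies. After any $Y$-admissible time there is then a time with $|x|\le\delta$, at which $\bar y\le Y$ by Step 2. If $\bar y\le Y_0$ at that time, we are done.

Otherwise, put $\vartheta=\min\{Y_0/4,a/2\}$. Until $\bar y$ has dropped by $\vartheta$, the inequality $|\dot x|\le|\dot{\bar y}|$ keeps $|s|\le2\delta+\vartheta<a$, and so $w\le-Y_0/4$. The drop is completed in finite time, at a point where $\rho\le0$. That time is $\max\{Y_0,Y-\vartheta\}$-admissible. Finitely many repetitions prove the assertion.

**Conclusion.** Eventually $h(s)\le Y_0+L\delta\le2Y_0$. Restart at a later integer time, and extend $h$ from $\{h\le2Y_0\}$ with slopes $\pm\frac12$. Theorem 1b gives $\limsup|x|\le3\delta$. Hence eventually $|s|\le5\delta$, and a second application with Lipschitz constant $\ell_\delta$ finishes the proof. ∎

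## Appendix E. Proof of Theorem 3

Let $\Omega=\{h\le Z+2\}$, and let $L$ bound $|\nabla h|$ on the closed 1-neighbourhood of $\Omega$.

While $w<-\delta$, the state $\bar y$ decreases at rate at least $\gamma\delta$, and $0\le h(s)<\bar y\le Z$. So at some finite time $|w|\le\delta$ and $h(s)\le Z$. For small $\delta$ this gives $h(x)\le Z+1$. We follow the solution from that time.

**Step 1: a bound on $w$.** We have

$$
\dot w=-\gamma\big(1+\nabla h(s)\cdot u\big)w+\delta\,\nabla h(s)\cdot\dot u. \tag{9}
$$

Put $E=2e^{\gamma L}(1+2L\|\dot u\|_\infty/\gamma)$. While $x\in\Omega$ and $|w|\le E\delta$, we have $|\dot s|=O(\delta)$. Since $\nabla h$ is uniformly continuous near $\Omega$ and $u$ has zero mean, $|\int_t^{t+1}\nabla h(s)\cdot u|\le\frac12$ for small $\delta$.

The transition function of (9) over a time $\tau$ is then at most $e^{\gamma L-\gamma\tau/2}$, which gives $|w|\le E\delta/2$. By continuity, $|w|\le E\delta$ for as long as $x\in\Omega$.

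**Step 2: local descent.** Fix $\bar x\ne0$, and put $p=\nabla h(\bar x)$ and $\bar\nu=\nu(\bar x)$. Given a small $\omega>0$, choose a closed ball $U$ centred at $\bar x$ whose concentric double $2U$ avoids $0$, and such that $|\nabla h-p|\le\omega$ and $|\nu-\bar\nu|\le\omega$ on $2U$. For $\xi,\xi'$ in the interior of $2U$,

$$
\bar\nu\cdot(\xi'-\xi)>\omega|\xi'-\xi|\quad\Longrightarrow\quad h(\xi')>h(\xi). \tag{10}
$$

Indeed, $h$ is nondecreasing along every segment with such a direction. Thus $h(\xi)\le h(\zeta)\le h(\xi')$ for all $\zeta$ near the midpoint, and $h(\xi)=h(\xi')$ would make $h$ locally constant.

We claim that there is $c>0$ such that the following holds for all small $\omega$, and then for all small $\delta$. If $x\in U$ and $|w|\le E\delta$ on $[t_0,t_1]$, then $X=x(t_1)-x(t_0)$ satisfies

$$
\bar\nu\cdot X\le-c|X|+C\delta-c_\delta(t_1-t_0). \tag{11}
$$

Here $C$ is independent of $\delta$, $c_\delta\in(0,\delta]$, and neither depends on the solution.

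Since $|\dot x|\le\gamma E\delta$, we may discard end intervals whose length is bounded independently of $\delta$. In particular, we take $t_0,t_1$ to be integers. The constants in $O(\cdot)$ below are independent of $\omega$ and $\delta$.

*Case $p\ne0$.* Put $v=p\cdot u$, which is nonconstant and has zero mean. Define the 1-periodic functions

$$
q(t)=\gamma\int_{-\infty}^te^{-\gamma\int_\tau^t(1+v)}\,(1+v(\tau))^2\,d\tau>0,\qquad \eta=1+v-q .
$$

They satisfy

$$
\dot q=\gamma(1+v)\eta,\qquad \dot q/q=\gamma\eta+\gamma\eta^2/q,\qquad \dot\eta=-\gamma(1+v)\eta+\dot v .
$$

The third equation shows that $\eta\not\equiv0$. Integrating the first two over a period gives

$$
\int_0^1v\eta=-\int_0^1\eta=\int_0^1\eta^2/q>0 .
$$

Hence $F=\gamma\int_0^1\eta u$ satisfies $\bar\nu\cdot F>0$, whatever the gain.

By (9), $w-\delta\eta$ solves the exponentially stable equation $\dot z=-\gamma(1+v)z+O(\omega\delta)$. Therefore

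$$
X=-\delta(t_1-t_0)F+O\big(\delta+\omega\delta(t_1-t_0)\big).
$$

For small $\omega$, this proves (11) with $c=\bar\nu\cdot F/(2|F|)$.

*Case $p=0$.* Now $\dot w=-\gamma w+O(\omega\delta)$. After discarding a time $\lceil\gamma^{-1}\log(1/\omega)\rceil$, we have $|\dot x|=O(\omega\delta)$. Put $v=\bar\nu\cdot u$ and $y=h(s)$. For $t,t'$ in the same period,

$$
s(t')-s(t)=\delta(u(t')-u(t))+O(\omega\delta).
$$

By (10) and compactness, there exist $\vartheta=O(\omega)$ and $m_\delta>0$ such that

$$
v(t')-v(t)\ge\vartheta\quad\Longrightarrow\quad y(t')-y(t)\ge m_\delta. \tag{12}
$$

Let $k$ be the 1-periodic function equal to $\gamma e^{-\gamma\tau}/(1-e^{-\gamma})$ on $[0,1)$. It has integral 1 over a period, and $0<k_0\le k\le k_1$ for some constants $k_0,k_1$. Put $\psi(t)=\int_0^1k(t'-t)u(t')\,dt'$ and $\beta=u-\psi$. Then $|\psi|\le1$, the function $\beta$ has zero mean, and $\dot\psi=-\gamma\beta$. Consequently,

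$$
\tfrac d{dt}(x+\bar y\psi)=-\gamma y\beta. \tag{13}
$$

Fix one period and a level $l$ strictly between the extreme values of $y$ on it. Let $S$ be the part of the period where $y>l$, let $S^c$ be the rest, and put $v_0=\inf_Sv$. Then $v\ge v_0$ on $S$, and (12) gives $v\le v_0+\vartheta$ on $S^c$. So the function

$$
G(t,t')=\big(\mathbf 1_S(t')-\mathbf 1_S(t)\big)\big(v(t')-v_0\big)
$$

is at least $-\vartheta$, and it vanishes outside a set of measure $2|S||S^c|$. With $\mu_0=\min_{z\in\mathbb R}\int_0^1|v-z|>0$,

$$
\iint|G|=|S^c|\int_S|v-v_0|+|S|\int_{S^c}|v-v_0|\ge\mu_0|S||S^c| .
$$

Put $c_0=k_0\mu_0/2$. For small $\omega$,

$$
\int_S\bar\nu\cdot\beta=\iint k(t'-t)\,G(t,t')\ge(k_0\mu_0-4k_1\vartheta)|S||S^c|\ge c_0|S||S^c| .
$$

Since $\beta$ has zero mean, also

$$
\Big|\int_S\beta\Big|=\Big|\iint_{S\times S^c}(\beta(t)-\beta(t'))\Big|\le4|S||S^c| .
$$

Integrate both estimates over $l$ and sum over the periods in $[t_0,t_1]$. The vector $P=\gamma\int_{t_0}^{t_1}y\beta$ then satisfies

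$$
\bar\nu\cdot P\ge c_0V,\qquad |P|\le4V,\qquad V:=\frac\gamma2\sum_{\text{periods}}\iint|y(t)-y(t')|\,dt\,dt' .
$$

As $v$ is nonconstant, (12) gives $V\ge c'_\delta(t_1-t_0)$ for some $c'_\delta>0$ when $\omega$ is small.

By (13), $|X+P|\le|\bar y(t_1)-\bar y(t_0)|\le\omega|X|+2E\delta$. For $\omega\le\frac12$, this yields $V\ge|X|/8-E\delta/2$, and then

$$
\bar\nu\cdot X\le-\frac{c_0}2V-\Big(\frac{c_0}{16}-\omega\Big)|X|+O(\delta).
$$

This proves (11) with $c=c_0/32$.

**Step 3: convergence.** Choose $\epsilon'\in(0,1)$ such that $\{h\le2\epsilon'\}\subset\{|x|\le\epsilon\}$, and put $\mathcal K=\{\epsilon'\le h\le Z+1\}$. For each $\bar x\in\mathcal K$, fix a ball $U$ as in Step 2 with $\omega<c/2$. Finitely many of the concentric open balls of half the radius cover $\mathcal K$. Let $N$ be the largest of the corresponding numbers $2C/c$.

Take $\delta$ so small that $N\delta\le1$, $LN\delta\le\epsilon'$, and every closed ball of radius $N\delta$ centred in $\mathcal K$ lies in one of the chosen balls $U$. Such a ball also lies in $\Omega$, so Step 1 applies in it.

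Suppose $x(t_0)\in\mathcal K$. The last term in (11) forces the solution to reach distance $N\delta$ from $x(t_0)$ at a first time $t_1$. At that time (11) gives $\bar\nu\cdot X\le-c|X|/2$. By (10) and compactness, $h(x(t_0))-h(x(t_1))$ is at least a positive constant independent of $t_0$. In between, $h(x)\le h(x(t_0))+\epsilon'$.

After finitely many such steps the solution enters $\{h<\epsilon'\}$, without having left $\Omega$. Whenever it later touches $\{h=\epsilon'\}$, the same argument returns it to $\{h<\epsilon'\}$ while keeping $h(x)\le2\epsilon'$. Hence $|x(t)|\le\epsilon$ for all large $t$, and $\bar y=h(s)-w$ is bounded. ∎
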